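\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm}
\usepackage{natbib}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\hat}{\widehat}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mnorm}[1]{\lVert#1\rVert_{\max}}
\newcommand{\rms}[1]{\big\lVert#1\big\rVert_{L^2}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
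\newcommand{\cD}{\mathcal{D}}
\newcommand{\vz}{{\bm z}}
\newcommand{\vv}{{\bm v}}
\newcommand{\vw}{{\bm w}}
\newcommand{\vx}{{\bm x}}
\newcommand{\vy}{{\bm y}}
\newcommand{\vg}{{\bm g}}
\newcommand{\ve}{{\bm e}}
\newcommand{\vr}{{\bm r}}
\newcommand{\vm}{{\bm m}}
\newcommand{\vh}{{\bm h}}
\newcommand{\vd}{{\bm d}}
\newcommand{\vxi}{{\bm \xi}}
\newcommand{\vzeta}{{\bm \zeta}}

\title{Learning Nash Equilibria from Data: \\ Logarithmic Dependence on the Number of Players under Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Monotone games are a standard model of competition among many agents, and a strategy profile is an $\epsilon$-Nash equilibrium if none of the $k$ agents can gain more than $\epsilon$ by deviating.
When costs are observed only through samples, existing guarantees for finding such a profile require about $k/\epsilon^2$ samples, although $O(\log k/\epsilon^2)$ samples suffice to estimate every player's gradient at a given profile.
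We show that learning is almost as cheap as this estimation task.
In smooth monotone games, $O(\log k\,(\log\log k)^2/\epsilon^2)$ samples suffice, plus a term of order $\mathrm{polylog}(k)/\epsilon$, and $\Omega(\log k/\epsilon^2)$ are necessary.
Under strong monotonicity we obtain a fast $1/\epsilon$ rate with the same dependence on $k$.
In contrast, the equilibrium of the empirical game needs $\Theta(\sqrt k/\epsilon^2)$ samples under the best choice of quadratic regularization.
The proofs use algorithmic stability to split the error into sampling noise, which is small for each player, and overfitting, which can be contracted geometrically in Euclidean norm.
\end{abstract}

\section{Introduction}

In a game with $k$ players, player $i$ picks a strategy $\vz_i$ from a convex set $\cZ_i$ and pays a cost $f_i(\vz)$ that depends on the whole profile $\vz=(\vz_1,\dots,\vz_k)$.
The profile is an \emph{$\epsilon$-Nash equilibrium} if
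\begin{equation}\label{eq:ne}\tag{NE}
f_i(\vz)-f_i(\vw_i,\vz_{-i})\le\epsilon,\qquad \forall i\in[k],\ \forall \vw_i\in\cZ_i .
\end{equation}
The game is \emph{monotone} if the operator $F=(\nabla_{\vz_1}f_1,\dots,\nabla_{\vz_k}f_k)$ is monotone, in which case its equilibria solve a monotone variational inequality (VI) \citep{rosen,fp}.
Convex-concave zero-sum games, games with a convex potential, and many models of oligopoly and routing are of this kind.

Often each cost is an expectation over a random scenario, such as a day's demand, and the learner has only a dataset of past scenarios.
We ask how the size of this dataset must grow with the number of players.
Each player contributes noise of constant size to a sample of $F$, so the total variance is of order $k$.
The guarantees available for stochastic VIs control Euclidean quantities, and they yield \eqref{eq:ne} only after about $k/\epsilon^2$ samples.
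On the other hand, a union bound estimates all $k$ gradients at a \emph{fixed} profile from $O(\log k/\epsilon^2)$ samples.
To our knowledge, the correct dependence within this exponential range was unknown.
The difficulty is that a learned profile depends on the data.
Each player overfits slightly, and these small errors can add up in the cost of a single opponent.

Our starting point is the approach of \citet{zcj} to learning VIs.
They observe that strong monotonicity makes the learned profile stable under the replacement of one sample, and they use symmetrization to turn this stability into a bound on the players' total incentive to deviate.
That total necessarily grows with $k$, and they do not study the largest individual incentive.
We apply stability and symmetrization to the \emph{difference} of the operator between the learned profile and a fixed one.
This splits the error into noise at the fixed profile, which a union bound controls player by player, and an overfitting vector, whose Euclidean norm is controlled by stability.

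In Section~\ref{sec:erm}, one application of this split shows that the regularized empirical equilibrium needs only $O(\sqrt k/\epsilon^2)$ samples, and we prove that this is tight.
In Section~\ref{sec:log}, we apply it repeatedly to recentered problems, so that the overfitting halves at each stage.
The main obstacle is that each of the $O(\log k)$ stages can afford only about $1/\epsilon^2$ samples, which is too few for a union bound.
We therefore keep checking old estimates against later samples, and revise them so rarely that the contraction survives.
The resulting sample complexity is polylogarithmic in $k$ for every $\epsilon$.
It is within a factor $O((\log\log k)^2)$ of optimal once $\epsilon\le(\log k)^{-3/2}$, with the other problem constants held fixed.

\paragraph{Related works.}
For stochastic monotone VIs, \citet{jnt} give optimal rates for the joint gap function.
The strongest earlier route to \eqref{eq:ne} that we know passes through the Euclidean residual.
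It can be made smaller than $\epsilon$ with a leading term of $\widetilde O(\sigma^2/\epsilon^2)$ samples, as shown by \citet{chenluo} for min-max problems and by \citet{jlz} for constrained VIs.
These results need fewer assumptions on individual samples than our main theorem, but $\sigma^2$ is the total variance and is of order $k$.
Uniform estimation of a finite game costs the logarithm of the number of profiles, which is again linear in $k$ \citep{acg}.
Error bounds in general norms are known for operators that contract in the norm of interest \citep{mou}; monotonicity provides no such contraction in the maximum norm.

Stability-based generalization \citep{be} was developed for two-player games by \citet{zhang}, \citet{farnia} and \citet{ozdaglar}, and \citet{bgm} analyze a sequence of regularized empirical games on disjoint batches.
Several of our other ingredients also have precedents.
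Lemma~\ref{lem:gen} is a vector form of the second-moment bound of \citet{fv}, with a proof along the lines of \citet{bkz}.
Recentering an empirical problem at a gradient estimate appears in \citet{dane}, and recursive gradient estimates with forgetting appear in \citet{sarah} and \citet{storm}.
Our rule for revising estimates is related to the intersection of confidence intervals \citep{gn} and to the Ladder mechanism \citep{ladder}.

\section{Preliminaries}\label{sec:prelim}

A vector $\vx=(\vx_1,\dots,\vx_k)$ has one block per player.
We write $\norm{\vx}$ for its Euclidean norm and $\mnorm{\vx}=\max_i\norm{\vx_i}$.
For a random vector, $\rms{\vx}=(\E\norm{\vx}^2)^{1/2}$.
Logarithms are natural unless a base is shown, and $O(\cdot)$ in formal statements hides only absolute constants.

\subsection{Monotone games}

Each $\cZ_i$ is a compact convex subset of a Euclidean space of arbitrary dimension and has diameter at most $D$.
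Let $\cZ=\cZ_1\times\dots\times\cZ_k$.
The costs are $f_i(\vz)=\E_{\vzeta\sim\cD}f_i(\vz,\vzeta)$ for an unknown distribution $\cD$.
The sample operator has blocks $\Xi_i(\vz,\vzeta)=\nabla_{\vz_i}f_i(\vz,\vzeta)$, and its mean is $F$.
The learner receives independent samples from $\cD$ and can evaluate their operators anywhere in $\cZ$.
For a dataset $X$, we let $\hat F_X$ be the average of its sample operators.

As in \citet{zcj}, regularity is imposed on every sample.

\begin{assumption}[Smooth monotone samples]\label{as:mono}
There are $L>0$ and $\mu\ge0$ such that, for all $\vzeta$ and all $\vz,\vz'\in\cZ$,
\[
\norm{\Xi(\vz,\vzeta)-\Xi(\vz',\vzeta)}\le L\norm{\vz-\vz'},\qquad
\inner{\Xi(\vz,\vzeta)-\Xi(\vz',\vzeta)}{\vz-\vz'}\ge\mu\norm{\vz-\vz'}^2 .
\]
\end{assumption}

\begin{assumption}[Bounded individual gradients]\label{as:bounded}
For all $\vzeta$ and $\vz\in\cZ$, we have $\mnorm{\Xi(\vz,\vzeta)}\le K$.
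\end{assumption}

The constants $D$ and $K$ refer to a single player, and the noise of different players may be arbitrarily dependent.
We measure a profile by the smallest $\epsilon$ for which it satisfies \eqref{eq:ne}:
\[
\Err(\vz)=\max_{i\in[k]}\Big(f_i(\vz)-\min_{\vw_i\in\cZ_i}f_i(\vw_i,\vz_{-i})\Big).
\]
Let $\cN(\vz)=\{\vv:\inner{\vv}{\vz-\vw}\ge0\text{ for all }\vw\in\cZ\}$ be the normal cone.
A point $\vz\in\cZ$ \emph{solves the VI} of an operator $H$ if $-H(\vz)\in\cN(\vz)$.
A continuous strongly monotone operator has exactly one solution \citep[Theorem 2.3.3]{fp}.
We use two standard facts.

\begin{fact}\label{fact:res}
If $\vv\in\cN(\vz)$, then $\Err(\vz)\le D\mnorm{F(\vz)+\vv}$.
If $\mu>0$, then also $\Err(\vz)\le\mnorm{F(\vz)+\vv}^2/(2\mu)$.
\end{fact}
\begin{proof}
Each $f_i$ is $\mu$-strongly convex in $\vz_i$, and $\inner{\vv_i}{\vz_i-\vw_i}\ge0$ because $\cZ$ is a product.
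Hence $f_i(\vz)-f_i(\vw_i,\vz_{-i})\le\inner{F_i(\vz)+\vv_i}{\vz_i-\vw_i}-\frac\mu2\norm{\vz_i-\vw_i}^2$, which gives both bounds.
\end{proof}

\begin{fact}\label{fact:pert}
Let $\vz$ solve the VI of a $\nu$-strongly monotone operator $H$, with $\nu>0$.
For all $\vz'\in\cZ$ and $\vv'\in\cN(\vz')$, we have $\norm{\vz-\vz'}\le\norm{H(\vz')+\vv'}/\nu$.
In particular, if $\vz'$ solves the VI of $H'$, then $\norm{\vz-\vz'}\le\norm{H(\vz')-H'(\vz')}/\nu$.
\end{fact}
\begin{proof}
We have $\nu\norm{\vz'-\vz}^2\le\inner{H(\vz')-H(\vz)}{\vz'-\vz}\le\inner{H(\vz')+\vv'}{\vz'-\vz}$.
\end{proof}

\subsection{Stability and operator differences}

\begin{definition}[Uniform stability]
A map $A$ from datasets of size $n$ to $\cZ$ is $\gamma$-stable if replacing one sample moves its output by at most $\gamma$ in Euclidean norm.
\end{definition}

The next lemma compares the estimation error at the output of a stable map with the estimation error at a fixed point.
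Its proof is in Appendix~\ref{app:gen}.

\begin{lemma}[Generalization of differences]\label{lem:gen}
Let $A$ be $\gamma$-stable, let $X\sim\cD^n$, and fix $\bar\vz\in\cZ$.
Put $\sigma=\rms{\Xi(A(X),\vzeta)-\Xi(\bar\vz,\vzeta)}$, where $\vzeta\sim\cD$ is independent of $X$.
Then
\[
\rms{(\hat F_X-F)(A(X))-(\hat F_X-F)(\bar\vz)}\le\frac{\sigma}{\sqrt n}+4L\gamma .
\]
\end{lemma}

\subsection{Lazy mean estimation}\label{sec:lazy}

We will need an estimator whose reliability grows as data arrive but whose value rarely changes.
Suppose that independent copies of a random vector $Y$ arrive in batches of size $B$.
Given parameters $\bar\sigma,R>0$, put
\begin{equation}\label{eq:rho}
\rho=8\Big(\frac{\bar\sigma}{\sqrt B}+\frac RB\Big),
\end{equation}
and let $\bar Y_l$ be the average over the first $2^l$ batches.
The \emph{lazy estimate} after $j$ batches is denoted by $\hat\vm^{(j)}$.
It starts at $\hat\vm^{(1)}=\bar Y_0$.
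If $j=2^l$ with $l\ge1$, then $\hat\vm^{(j)}$ is the projection of $\hat\vm^{(j-1)}$ onto the ball of radius $2l\rho$ around $\bar Y_l$.
For all other $j$, we keep $\hat\vm^{(j)}=\hat\vm^{(j-1)}$.

\begin{lemma}[Lazy estimation]\label{lem:lazy}
Let $\vm=\E Y$ and $\sigma=\rms{Y-\vm}$.
Suppose that $\sigma\le\bar\sigma$ and $\norm{Y-\vm}\le R$.
Write $\vxi^{(j)}=\hat\vm^{(j)}-\vm$ for $j\ge1$, and $\vxi^{(0)}=0$.
Then, for every $j\ge1$,
\[
\rms{\vxi^{(j)}-\vxi^{(j-1)}}\le\frac{4^{1-j}\sigma}{\sqrt B}
\qquad\text{and}\qquad
\rms{\big(\norm{\vxi^{(j)}}-(2\log_2j+1)\rho\big)_+}\le\frac{4^{1-j}\sigma}{\sqrt B}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:lazy}.
Both bounds scale with the true deviation $\sigma$, however conservative $\bar\sigma$ may be.
This will let us sum them over the players without losing a factor of $k$.

\section{Square-Root Bounds for Empirical Equilibria}\label{sec:erm}

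The most direct learner fixes $\vz_0\in\cZ$ and $\lambda\ge0$, and returns a solution $\hat\vz_\lambda$ of the VI of $\vz\mapsto\hat F_X(\vz)+\lambda(\vz-\vz_0)$.
Its estimation error can have Euclidean norm of order $\sqrt{k/n}$.
Lemma~\ref{lem:gen} shows that only a part of order $\sqrt k/(\lambda n)$ can be concentrated on a few players.

\begin{theorem}\label{thm:erm}
Under Assumptions~\ref{as:mono} and~\ref{as:bounded}, with $n$ samples and $\lambda=3\sqrt{LK/D}\,k^{1/4}/\sqrt n$,
\[
\E\,\Err(\hat\vz_\lambda)\le6(KD+LD^2)\frac{k^{1/4}}{\sqrt n}.
\]
\end{theorem}
\begin{proof}
Let $\bar\vz$ solve the VI of $F(\vz)+\lambda(\vz-\vz_0)$, and put $\ve=(\hat F_X-F)(\bar\vz)$.
Then $\rms{\ve}\le K\sqrt{k/n}$.
By Fact~\ref{fact:pert}, $\norm{\hat\vz_\lambda-\bar\vz}\le\norm{\ve}/\lambda$, and $\hat\vz_\lambda$ is $\gamma$-stable with $\gamma=2K\sqrt k/(\lambda n)$.
Lemma~\ref{lem:gen} therefore gives
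\[
(\hat F_X-F)(\hat\vz_\lambda)=\ve+\vw,\qquad \rms{\vw}\le\frac{9LK\sqrt k}{\lambda n}.
\]
Each $\ve_i$ is an average of $n$ independent centered vectors of norm at most $2K$.
Expanding the fourth power gives $\E\norm{\ve_i}^4\le48K^4/n^2$, so $\E\mnorm{\ve}\le3Kk^{1/4}/\sqrt n$.
Fact~\ref{fact:res} with $\vv=-\hat F_X(\hat\vz_\lambda)-\lambda(\hat\vz_\lambda-\vz_0)$ yields
\[
\E\,\Err(\hat\vz_\lambda)\le\lambda D^2+\frac{3KDk^{1/4}}{\sqrt n}+\frac{9LKD\sqrt k}{\lambda n}.
\]
Substitute $\lambda$ and use $2\sqrt{LKD^3}\le KD+LD^2$.
\end{proof}

The overfitting vector $\vw$ can indeed fall on a single player, and tuning $\lambda$ does not help.
We prove the following in Appendix~\ref{app:erm}.

\begin{theorem}\label{thm:ermlower}
There are absolute constants $c,C>0$ such that, for all $k,n\ge C$, some $k$-player game with $\cZ_i=[-1,1]$ and $K=L=4$ satisfies Assumptions~\ref{as:mono} and~\ref{as:bounded} and has the following property.
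With $\vz_0=0$ and with probability at least $9/10$, simultaneously for all $\lambda\ge0$ and all solutions $\hat\vz_\lambda$,
\[
\Err(\hat\vz_\lambda)\ge c\min\{1,k^{1/4}/\sqrt n\}.
\]
\end{theorem}

\section{Logarithmic Bounds for Monotone Games}\label{sec:log}

To remove the overfitting, we would like to measure it on fresh data and solve again.
A fresh estimate of $F$, however, brings new noise to all $k$ players, and the next solution overfits that noise.
We instead maintain a running estimate $\vg_t$ of $F(\vz_t)$ whose error is small for each player and \emph{changes} very little between stages.
The estimate for player $i$ is refreshed only to the extent that her sample gradients have moved.

The learner has parameters $\vz_0\in\cZ$, $\lambda\ge0$, and integers $T,B\ge1$.
It draws $3T+1$ independent batches of size $B$, in the order $V_0,S_1,P_1,V_1,\dots,S_T,P_T,V_T$.
From now on a first subscript denotes the stage and a second denotes the player.
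Set $a_{0,i}=1$ and $Y_{0,i}(\vzeta)=\Xi_i(\vz_0,\vzeta)$.
Stage $0$ performs only the third step below, and stages $t=1,\dots,T$ perform all three.

\begin{enumerate}
\item \emph{Solve.} Let $\vz_t$ solve the VI of
\[
H_t(\vz)=\hat F_{S_t}(\vz)-\hat F_{S_t}(\vz_{t-1})+\vg_{t-1}+\lambda(\vz-\vz_0).
\]
\item \emph{Measure.} Let $\Delta_t(\vzeta)=\Xi(\vz_t,\vzeta)-\Xi(\vz_{t-1},\vzeta)$. For each player, define
\[
a_{t,i}=\frac1{2K}\Big(\frac1B\sum_{\vzeta\in P_t}\norm{\Delta_{t,i}(\vzeta)}^2\Big)^{1/2}\in[0,1],
\qquad
Y_{t,i}(\vzeta)=\Delta_{t,i}(\vzeta)+a_{t,i}\,\Xi_i(\vz_{t-1},\vzeta).
\]
\item \emph{Estimate.} For each player, start a lazy estimator for the mean of $Y_{t,i}$, with $R=4K$ and $\bar\sigma_{t,i}=3K(a_{t,i}+\sqrt{T/B})$.
Pass the batch $(Y_{s,i}(\vzeta))_{\vzeta\in V_t}$ to estimator $(s,i)$ for every $s\le t$, and set
\[
\vg_{t,i}=\sum_{s=0}^t\pi_{s,t,i}\,\hat\vm_{s,i}^{(t-s+1)},\qquad \pi_{s,t,i}=\prod_{s<r\le t}(1-a_{r,i}).
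\]
\end{enumerate}
The output is $\vz_T$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:mono} and~\ref{as:bounded} hold, let $\delta\in(0,1/2]$, and let $0<\omega\le\min\{1,(\mu+\lambda)/(4L)\}$.
Choose
\[
T=\Big\lceil2\log\frac{20k}\delta\Big\rceil,\qquad M=2\log_2(T+1)+1,\qquad
B=\Big\lceil\Big(\frac{48M}\omega\Big)^2+\frac{224MT^{3/2}}\omega\Big\rceil .
\]
With probability at least $1-\delta$, there is $\vv\in\cN(\vz_T)$ such that
\[
\mnorm{F(\vz_T)+\lambda(\vz_T-\vz_0)+\vv}\le2K\omega .
\]
\end{theorem}

\begin{proof}
Write $\nu=\mu+\lambda$ and $\kappa=L/\nu$, so that $\kappa\omega\le1/4$ and $1/\sqrt B\le\omega/48$.
Let $\vv_0=0$ and $\vv_t=-H_t(\vz_t)$ for $t\ge1$; then $\vv_t\in\cN(\vz_t)$.
Define the estimation error and the estimated residual by
\[
\ve_t=\vg_t-F(\vz_t),\qquad \vr_t=\vg_t+\lambda(\vz_t-\vz_0)+\vv_t .
\]
The vector to be bounded is $\vr_T-\ve_T$.
Substituting the definition of $\vv_t$ gives, for $t\ge1$,
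\begin{equation}\label{eq:r}
\vr_t=\ve_t-\ve_{t-1}-\vw_t,\qquad \vw_t=(\hat F_{S_t}-F)(\vz_t)-(\hat F_{S_t}-F)(\vz_{t-1}).
\end{equation}
We will bound the right-hand side in terms of
\[
u_0=2K\sqrt k,\qquad u_t=\min\{\kappa\norm{\vr_{t-1}},\,2K\sqrt k\}\quad(t\ge1).
\]
Note that $u_t$ is determined before $S_t$ is drawn.

\emph{Stability of a stage.}
Condition on the batches preceding $S_t$.
The operator $H_t$ is $\nu$-strongly monotone, and $H_t(\vz_{t-1})+\vv_{t-1}=\vr_{t-1}$.
Fact~\ref{fact:pert} gives $\norm{\vz_t-\vz_{t-1}}\le\norm{\vr_{t-1}}/\nu$.
Hence, for every realization of $S_t$ and every $\vzeta$,
\begin{equation}\label{eq:delta}
\norm{\Delta_t(\vzeta)}\le u_t .
\end{equation}
Replacing one sample of $S_t$ thus changes the value of $H_t$ at $\vz_t$ by at most $2u_t/B$.
By Fact~\ref{fact:pert}, the map $S_t\mapsto\vz_t$ is $2u_t/(\nu B)$-stable.
Lemma~\ref{lem:gen} with $\bar\vz=\vz_{t-1}$ gives, conditionally,
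\begin{equation}\label{eq:w}
\rms{\vw_t}\le\frac{u_t}{\sqrt B}+\frac{8\kappa u_t}B\le\frac{2u_t}{\sqrt B}.
\end{equation}

\emph{Validity of the variance parameters.}
Let $\vm_{t,i}$ and $\sigma_{t,i}^2$ be the mean and variance of $Y_{t,i}(\vzeta)$ over a fresh sample $\vzeta$.
For $t\ge1$, let $p_{t,i}=\E_\vzeta\norm{\Delta_{t,i}(\vzeta)}^2/(4K^2)$.
Then $\sigma_{t,i}\le2K\sqrt{p_{t,i}}+Ka_{t,i}$, and \eqref{eq:delta} implies
\begin{equation}\label{eq:budget}
\Big(\sum_ia_{t,i}^2\Big)^{1/2}\le\frac{u_t}{2K},\qquad \Big(\sum_i\sigma_{t,i}^2\Big)^{1/2}\le2u_t .
\end{equation}
Both inequalities also hold for $t=0$, since $\sigma_{0,i}\le K$.

Given the batches preceding $P_t$, the number $a_{t,i}^2$ is an average of $B$ independent $[0,1]$-valued variables with mean $p_{t,i}$.
If $\sqrt{p_{t,i}}>a_{t,i}+\sqrt{2T/B}$, then $p_{t,i}-a_{t,i}^2>\sqrt{2p_{t,i}T/B}$.
By the multiplicative Chernoff bound, this has probability at most $e^{-T}$.
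Otherwise $\sigma_{t,i}\le\bar\sigma_{t,i}$.
Let $\cE_t$ be the event that $\sigma_{s,i}\le\bar\sigma_{s,i}$ for all $s\le t$ and all $i$.
The events $\cE_{-1}$ and $\cE_0$ are certain, and
\begin{equation}\label{eq:fail}
\Pr(\cE_T^c)\le kTe^{-T}\le ke^{-T/2}\le\delta/2 .
\end{equation}
For a random vector $\vx$, write $|\vx|_t=\rms{\vx\mathbf 1_{\cE_t}}$.
Define
\[
U_t=|u_t|_{t-1},\qquad W_t=\sum_{s=0}^t4^{s-t}U_s .
\]

\emph{Size of the estimation error.}
By construction, $F_i(\vz_t)=(1-a_{t,i})F_i(\vz_{t-1})+\vm_{t,i}$ and $F_i(\vz_0)=\vm_{0,i}$.
Let $\vxi_{s,i}^{(j)}$ be the error of estimator $(s,i)$ as in Lemma~\ref{lem:lazy}.
Unrolling the recursion gives
\begin{equation}\label{eq:e}
\ve_{t,i}=\sum_{s=0}^t\pi_{s,t,i}\,\vxi_{s,i}^{(t-s+1)} .
\end{equation}
The radius \eqref{eq:rho} of this estimator satisfies $\rho_{s,i}\le24Ka_{s,i}/\sqrt B+56K\sqrt T/B$.
The sum $\sum_{s\le t}\pi_{s,t,i}a_{s,i}$ telescopes to $1$, so our choice of $B$ gives
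\[
\sum_{s=0}^t\pi_{s,t,i}M\rho_{s,i}\le MK\Big(\frac{24}{\sqrt B}+\frac{56(T+1)\sqrt T}B\Big)\le K\omega .
\]
Consequently, for every outcome,
\begin{equation}\label{eq:ebound}
\norm{\ve_{t,i}}\le K\omega+x_{t,i},\qquad x_{t,i}=\sum_{s=0}^t\big(\norm{\vxi_{s,i}^{(t-s+1)}}-M\rho_{s,i}\big)_+ .
\end{equation}
We also record the total revision at stage $t$,
\[
y_{t,i}=\sum_{s=0}^t\norm{\vxi_{s,i}^{(t-s+1)}-\vxi_{s,i}^{(t-s)}} .
\]
Let $\vx_t,\vy_t\in\R^k$ collect these numbers.

Fix $s\le t$ and condition on the batches preceding $V_s$.
These determine $\cE_s$, the functions $Y_{s,i}$, and their parameters.
The batches $V_s,V_{s+1},\dots$ are still independent samples from $\cD$, and $\norm{Y_{s,i}-\vm_{s,i}}\le4K$.
On $\cE_s$, Lemma~\ref{lem:lazy} therefore applies to every player with $j=t-s+1\le T+1$.
Square its bounds, sum over $i$, and use \eqref{eq:budget} and $\cE_t\subseteq\cE_s\subseteq\cE_{s-1}$.
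This shows that the $s$th summand of each of $\vx_t$ and $\vy_t$ has $|\cdot|_t$ at most $4^{s-t}\cdot2U_s/\sqrt B$.
By the triangle inequality,
\begin{equation}\label{eq:xy}
|\vx_t|_t\le\frac{2W_t}{\sqrt B},\qquad |\vy_t|_t\le\frac{2W_t}{\sqrt B}.
\end{equation}
No independence between different estimators is used here.

\emph{Contraction.}
Since $(1-a_{t,i})\pi_{s,t-1,i}=\pi_{s,t,i}$ for $s<t$, equation \eqref{eq:e} gives
\[
\ve_{t,i}-\ve_{t-1,i}=-a_{t,i}\ve_{t-1,i}+\sum_{s=0}^t\pi_{s,t,i}\big(\vxi_{s,i}^{(t-s+1)}-\vxi_{s,i}^{(t-s)}\big).
\]
All of the weights lie in $[0,1]$, so \eqref{eq:ebound} bounds the norm of this vector by $K\omega a_{t,i}+x_{t-1,i}+y_{t,i}$.
Combine this with \eqref{eq:r}, \eqref{eq:w}, \eqref{eq:budget} and \eqref{eq:xy}.
Using $U_t\le W_t$ and $W_{t-1}\le4W_t$, we obtain for $t\ge1$ that
\[
|\vr_t|_t\le\frac\omega2U_t+\frac{2W_{t-1}+2W_t+2U_t}{\sqrt B}\le\Big(\frac\omega2+\frac{12}{\sqrt B}\Big)W_t\le\omega W_t .
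\]
Hence $U_{t+1}\le\kappa\omega W_t\le W_t/4$ for $t\ge1$, while $U_0,U_1\le2K\sqrt k$.
By induction,
\[
U_t\le4K\sqrt k\,2^{-t}\qquad\text{and}\qquad W_t\le8K\sqrt k\,2^{-t}.
\]
In particular, $|\vr_T|_T+|\vx_T|_T\le9K\omega\sqrt k\,2^{-T}$.
By Markov's inequality, the probability that $\cE_T$ holds and $\norm{\vr_T}+\norm{\vx_T}>K\omega$ is at most $81k4^{-T}\le\delta/2$.
Together with \eqref{eq:fail} and \eqref{eq:ebound}, this shows that $\mnorm{\vr_T-\ve_T}\le2K\omega$ with probability at least $1-\delta$.
\end{proof}

Fact~\ref{fact:res} converts the residual bound into an equilibrium guarantee, with or without strong monotonicity.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{as:mono} and~\ref{as:bounded} hold, let $0<\epsilon\le KD$ and $\delta\in(0,1/2]$, and put $\ell=\log(20k/\delta)$.
Let
\[
Q=\frac{KD+LD^2}\epsilon,\qquad\text{or, if }\mu>0,\qquad Q=\frac K{\sqrt{\mu\epsilon}}+\frac L\mu .
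\]
In either case, an $\epsilon$-Nash equilibrium can be learned with probability at least $1-\delta$ from
\[
n=O\big(Q^2\,\ell\log^2\ell+Q\,\ell^{5/2}\log\ell\big)
\]
samples.
In particular, $n=O(Q^2\ell\log^2\ell)$ when $Q\ge\ell^{3/2}$.
\end{corollary}
\begin{proof}
In the first case, take $\lambda=\epsilon/(2D^2)$ and $\omega=1/(8Q)$.
Then $\omega\le\lambda/(4L)$, and $\Err(\vz_T)\le D(2K\omega+\lambda D)\le\epsilon$.
In the second case, take $\lambda=0$ and $\omega=1/(4Q)$.
Then $\omega\le\mu/(4L)$, and $\Err(\vz_T)\le2K^2\omega^2/\mu\le\epsilon$.
The learner uses $(3T+1)B$ samples.
\end{proof}

A standard testing argument shows that one logarithm of $k$ is unavoidable, even when the players do not interact.

\begin{proposition}\label{prop:lower}
Let $\delta\in(0,1/2]$.
A learner that returns an $\epsilon$-Nash equilibrium with probability at least $1-\delta$ in every game satisfying Assumptions~\ref{as:mono} and~\ref{as:bounded} needs
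\[
n\ge\frac{K^2D^2}{48\epsilon^2}\log\frac k{8\delta}\qquad\text{if $\mu=0$ and $\epsilon\le KD/8$},
\]
and it needs
\[
n\ge\frac{K^2}{48\mu\epsilon}\log\frac k{8\delta}\qquad\text{if $L\ge\mu>0$, $D\ge K/\mu$ and $\epsilon\le K^2/(64\mu)$}.
\]
\end{proposition}
\begin{proof}
Draw $\theta$ uniformly from $\{\pm1\}^k$, and let $\zeta_1,\dots,\zeta_k$ be independent signs with means $b\theta_i$.
In the first case, use the costs $K\zeta_iz_i$ on $[-D/2,D/2]$ and $b=4\epsilon/(KD)$.
In the second, use $K\zeta_iz_i/2+\mu z_i^2/2$ on $[-K/(2\mu),K/(2\mu)]$ and $b=4\sqrt{\mu\epsilon}/K$.
In both cases $b\le1/2$, and a player with $\theta_iz_i\ge0$ can gain at least $2\epsilon$.
An $\epsilon$-Nash equilibrium therefore reveals $\theta$.

The two possible laws of $\zeta_i$ have relative entropy $b\log\frac{1+b}{1-b}\le3b^2$.
By Fact~\ref{fact:bh}, the Bayes error for one coordinate is some $p\ge e^{-3nb^2}/4$.
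The posterior is a product, so no rule recovers $\theta$ with probability above $(1-p)^k$.
Thus $kp\le-\log(1-\delta)\le2\delta$, which gives both bounds.
\end{proof}

The dependence on $k$ remains polylogarithmic if only the mean operator is regular, although our bound is then much weaker in $\epsilon$.
The proof is in Appendix~\ref{app:mean}.

\begin{proposition}\label{prop:mean}
Suppose that $F$ is monotone and $L$-Lipschitz and that Assumption~\ref{as:bounded} holds.
Let $0<\epsilon\le KD$, $\delta\in(0,1/2]$ and $Q=(KD+LD^2)/\epsilon$.
Then an $\epsilon$-Nash equilibrium can be learned with probability at least $1-\delta$ from $O(Q^8\log^4(2kQ/\delta))$ samples, each evaluated at a single point.
\end{proposition}

\section{Discussion}

In a smooth monotone game, a guarantee for every player costs only polylogarithmically many samples in the number of players.
Solving the quadratically regularized empirical game misses this rate by a polynomial factor, because the overfitting of many players can accumulate on one.
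Stability identifies this effect exactly, and also lets us remove it in stages.

Three questions remain.
First, our upper and lower bounds do not match exactly.
When $LD=O(K)$, they differ by the factor $\log^2\ell$ and by the term linear in $Q$, which matters when $\epsilon$ is large.
We do not know whether either is necessary, and we have not shown that the dependence on $L$ is optimal.
Second, Theorem~\ref{thm:main} uses the regularity of individual samples, and we do not know whether the exponent of $Q$ in Proposition~\ref{prop:mean} can be reduced to two.
Third, we have counted samples and assumed exact solutions of the subproblems; we have not optimized the number of operator evaluations.

\clearpage
\appendix

\section{Additional Preliminaries}

Besides the scalar Chernoff and Hoeffding bounds, we use two published inequalities.

\begin{fact}[\citealp{ps}]\label{fact:ps}
If $X_1,\dots,X_N$ are independent, bounded, centered random vectors in a Euclidean space and $\eta>0$, then
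\[
\E\cosh\Big(\eta\Big\lVert\sum_{l=1}^NX_l\Big\rVert\Big)\le\prod_{l=1}^N\E\big(e^{\eta\norm{X_l}}-\eta\norm{X_l}\big).
\]
\end{fact}

If also $\E\norm{X_l}^2\le\sigma^2$ and $\eta\norm{X_l}\le1$, the right-hand side is at most $\exp(N\eta^2\sigma^2)$, because $e^x-x\le1+x^2$ on $[0,1]$.

\begin{fact}[Bretagnolle--Huber; see {\citealp[Lemma 2.6]{tsybakov}}]\label{fact:bh}
Every test between two equally likely distributions $P$ and $P'$ errs with probability at least $\frac14\exp(-\mathrm{KL}(P\,\|\,P'))$.
\end{fact}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:gen}}\label{app:gen}

Define $h(\vz,\vzeta)=\Xi(\vz,\vzeta)-\Xi(\bar\vz,\vzeta)-F(\vz)+F(\bar\vz)$.
This function is centered in $\vzeta$ and $2L$-Lipschitz in $\vz$.
The vector in the lemma is $\frac1n\sum_lh(A(X),\vzeta_l)$.

Let $X^{(l)}$ be $X$ with $\vzeta_l$ replaced by an independent copy $\vzeta_l'$, and put
\[
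\vh_l=\E_{\vzeta_l'}\,h(A(X^{(l)}),\vzeta_l).
\]
Write $\E_l$ for integration over $\vzeta_l$ alone.
Then $\E_l\vh_l=0$, and $\E\norm{\vh_l}^2\le\sigma^2$ by Jensen's inequality.
Stability gives
\[
\norm{\vh_l-h(A(X),\vzeta_l)}\le2L\gamma,\qquad \norm{\vh_l-\E_j\vh_l}\le2L\gamma\quad(j\ne l).
\]
The maps $\E_j$ and $\E_l$ are commuting orthogonal projections in $L^2$, and they annihilate $\vh_j$ and $\vh_l$, respectively.
Therefore, for $j\ne l$,
\[
\E\inner{\vh_l}{\vh_j}=\E\inner{\vh_l-\E_j\vh_l}{\vh_j-\E_l\vh_j}\le4L^2\gamma^2 .
\]
It follows that $\rms{\frac1n\sum_l\vh_l}\le\sigma/\sqrt n+2L\gamma$.
Replacing each $\vh_l$ by $h(A(X),\vzeta_l)$ adds at most $2L\gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:lazy}}\label{app:lazy}

Let $Z_l=(\norm{\bar Y_l-\vm}-\rho)_+$.
We first show that
\begin{equation}\label{eq:Z}
\rms{Z_l}\le\sqrt2\cdot16^{-2^l}\,\sigma/\sqrt B .
\end{equation}
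Put $J=2^l$, $N=JB$ and $\eta=1/(\bar\sigma\sqrt B+R)$.
Then $\eta R\le1$, $N\eta^2\sigma^2\le J$ and $\eta N\rho=8J$.
Let $G=\eta N\norm{\bar Y_l-\vm}$.
Fact~\ref{fact:ps} gives
\[
\E(\cosh G-1)\le e^{N\eta^2\sigma^2}-1\le N\eta^2\sigma^2e^J .
\]
For $x\ge u\ge0$ we have $\sinh(x/2)\ge e^{u/2}\sinh((x-u)/2)\ge e^{u/2}(x-u)/2$.
Since $\cosh x-1=2\sinh^2(x/2)$, this shows that $(x-u)_+^2\le2e^{-u}(\cosh x-1)$ for all $x,u\ge0$.
Hence
\[
\E Z_l^2=\frac{\E(G-8J)_+^2}{\eta^2N^2}\le\frac{2e^{-7J}\sigma^2}N,
\]
which implies \eqref{eq:Z} because $e^{7/2}>16$.

Throughout the period $2^l\le j<2^{l+1}$, the estimate lies within $2l\rho$ of $\bar Y_l$.
Thus $\norm{\vxi^{(j)}}\le(2l+1)\rho+Z_l$.
As $2^l>j/2$, the second claim follows from \eqref{eq:Z}.

The first claim is an equality for $j=1$, and its left-hand side vanishes unless $j$ is a power of two.
For $j=2^l$ with $l\ge1$, the projection moves the estimate by
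\[
\big(\norm{\hat\vm^{(j-1)}-\bar Y_l}-2l\rho\big)_+\le\big(\norm{\bar Y_{l-1}-\bar Y_l}-2\rho\big)_+\le Z_{l-1}+Z_l .
\]
By \eqref{eq:Z}, this has $L^2$ norm at most $2\sqrt2\cdot4^{-j}\sigma/\sqrt B\le4^{1-j}\sigma/\sqrt B$. \qed

\subsection{Proof of Theorem~\ref{theorem:placeholder}}\label{app:erm}
\makeatletter
\begingroup\def\@currentlabel{3.2}\label{theorem:placeholder}\endgroup
\makeatother

In the construction, $m$ players fit pure noise, and the cost of another player measures their correlation with that noise.
This is the familiar way of overfitting a holdout set; see, for example, \citet{ladder}.
One further player penalizes heavy regularization.

\paragraph{The game.}
Let $m$ be the largest power of two not exceeding $\min\{k-2,(n/256)^2\}$.
By taking $C$ large, we may assume that $m$ exceeds any given absolute constant.
Put $\alpha=m^{1/4}/\sqrt n$ and $\beta=\alpha/16$.
Then $\alpha\le1/16$, and $\alpha$ is at least an absolute multiple of $\min\{1,k^{1/4}/\sqrt n\}$.

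Let $\vh_1,\dots,\vh_m\in\{\pm1\}^m$ be the orthogonal rows of a Hadamard matrix, and let $\vzeta$ be uniform on $\{\pm\vh_1,\dots,\pm\vh_m\}$.
Define
\[
s(\vx,\vzeta)=\frac{\inner{\vzeta}{\vx}}{\sqrt m},\qquad
\phi(s)=\int_0^s\min\{1,(2-|r|)_+\}\,dr,\qquad
\psi(s)=\tfrac12(|s|-1)_+^2 .
\]
The function $\phi$ is odd and bounded by $3/2$.
On $[-1,1]$ we have $\phi(s)=s$ and $\psi(s)=0$, and $\psi''\ge|\phi''|$ almost everywhere.
With $s=s(\vx,\vzeta)$, set
\[
\Psi(\vx,y,\vzeta)=\tfrac\alpha2\norm{\vx}^2-\inner{\vzeta}{\vx}+\psi(s)-y\big(\phi(s)-\beta\big).
\]
Players $1,\dots,m$ each control one coordinate of $\vx$ and pay $\Psi$.
The next player controls $y$ and pays $y(\phi(s)-\beta)$.
Another controls $w$ and pays $-\beta w$.
Any remaining players pay zero.

For $|y|\le1$, the function $\Psi$ is convex in $\vx$, and it is affine in $y$.
The sample operator consists of $(\nabla_\vx\Psi,-\partial_y\Psi)$ and constant blocks, so it is monotone.
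The map $(s,y)\mapsto(\psi'(s)-y\phi'(s),\phi(s))$ is $3$-Lipschitz, so the operator is $4$-Lipschitz.
Finally,
\[
\partial_{x_j}\Psi=\alpha x_j-\zeta_j+\big(\psi'(s)-y\phi'(s)\big)\zeta_j/\sqrt m,
\]
and $|\psi'(s)|\le|s|\le\sqrt m$.
Thus every block is bounded by $4$.

\paragraph{A likely event.}
Write the sample mean as $\bar\vzeta=\frac1n\sum_qN_q\vh_q$, where $N_q$ is the number of samples equal to $\vh_q$ minus the number equal to $-\vh_q$.
We claim that, with probability at least $9/10$,
\begin{equation}\label{eq:event}
\max_j|\bar\zeta_j|\le\frac\alpha2,\qquad \max_q|N_q|\le\frac1{2\alpha},\qquad \sum_qN_q^2\ge\frac n2 .
\end{equation}
By Hoeffding's inequality, the first condition fails with probability at most $2me^{-\sqrt m/8}$.
For the second, let $\eta=4\alpha\log m$, so that $e^\eta\le m^{1/4}$.
For large $m$,
\[
\log\E e^{\eta N_q}\le\frac nm(\cosh\eta-1)\le\frac{n\eta^2e^\eta}{2m}\le8m^{-1/4}\log^2m\le1 .
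\]
Markov's inequality and a union bound show that the second condition fails with probability at most $2e/m$.
The sum $\sum_qN_q^2$ has mean $n$ and variance $2n(n-1)/m$, so the third fails with probability at most $8/m$.
This proves the claim.

\paragraph{The empirical equilibria.}
Assume \eqref{eq:event}, and let $(\hat\vx,\hat y,\hat w)$ be the relevant coordinates of any solution $\hat\vz_\lambda$.
If $\lambda>\alpha$, then $\hat w=\beta/\lambda<1/16$, and its owner gains at least $\alpha/32$ by moving to $1$.

Suppose that $\lambda\le\alpha$.
Given $\hat y$, the vector $\hat\vx$ is the unique minimizer over $[-1,1]^m$ of the sample average of $\Psi(\cdot,\hat y,\vzeta)$ plus $\frac\lambda2\norm{\cdot}^2$.
Consider
\[
\vx=\frac b\alpha\bar\vzeta,\qquad b=\frac{\alpha(1+\hat y/\sqrt m)}{\alpha+\lambda}\in\Big[\frac14,2\Big].
\]
By \eqref{eq:event}, this point lies in the cube, and $|s(\vx,\pm\vh_q)|=b\alpha|N_q|\le1$ for all $q$.
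The gradient of the objective at $\vx$ is therefore $(\alpha+\lambda)\vx-(1+\hat y/\sqrt m)\bar\vzeta=0$, so $\hat\vx=\vx$.
It follows that
\[
\frac1n\sum_{l=1}^n\phi\big(s(\hat\vx,\vzeta_l)\big)=\frac{\inner{\bar\vzeta}{\hat\vx}}{\sqrt m}=\frac{b\alpha}n\sum_qN_q^2\ge\frac\alpha8>\beta .
\]
The regularized empirical gradient in $y$ would thus be positive if $\hat y>0$, which forces $\hat y\le0$.
But $\phi$ is odd and $\vzeta$ is symmetric, so this player's true cost is $-\beta y$.
She gains at least $\beta=\alpha/16$ by moving to $1$.
In both cases $\Err(\hat\vz_\lambda)\ge\alpha/32$, which proves Theorem~\ref{thm:ermlower}. \qed

\subsection{Proof of Proposition~\ref{prop:mean}}\label{app:mean}

Fix $\vz_0\in\cZ$, and put $\lambda=\epsilon/(2D^2)$, $G(\vz)=F(\vz)+\lambda(\vz-\vz_0)$, $\kappa=(L+\lambda)/\lambda=O(Q)$ and $\eta=\lambda/(L+\lambda)^2$.
Let $\Pi$ be the Euclidean projection onto $\cZ$, and define
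\[
\Phi(\vy)=\Pi\vy-\eta G(\Pi\vy),\qquad \vr(\vy)=\frac{\vy-\Phi(\vy)}\eta\in G(\Pi\vy)+\cN(\Pi\vy).
\]
Since $G$ is $\lambda$-strongly monotone and $(L+\lambda)$-Lipschitz, $\Phi$ is $q$-Lipschitz with $q^2=1-\kappa^{-2}$.

Let $N=\lceil2\kappa^2\log(4Q\sqrt k)\rceil$, $\tau=\epsilon/(8DN)$ and $\vy_0=\vz_0$.
At step $t=0,\dots,N-1$, estimate $F(\Pi\vy_t)$ from $O(K^2\tau^{-2}\log(2kN/\delta))$ fresh samples, and let $\hat\vr_t$ be the resulting estimate of $\vr(\vy_t)$.
By Fact~\ref{fact:ps} and a union bound, with probability at least $1-\delta$ we have $\mnorm{\hat\vr_t-\vr(\vy_t)}\le\tau$ at every step.
Work on this event.
Obtain $\vd_t$ by shrinking each block of $\hat\vr_t$ toward zero by $(2t+1)\tau$, stopping at zero, and set $\vy_{t+1}=\vy_t-\eta\vd_t$.

Let $b_t$ be the Euclidean distance from $\vr(\vy_t)$ to $\{\vx:\mnorm{\vx}\le2t\tau\}$.
Comparing block by block gives $\norm{\vd_t}\le b_t$ and $\mnorm{\vr(\vy_t)-\vd_t}\le(2t+2)\tau$.
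Moreover,
\[
\vr(\vy_{t+1})=\vr(\vy_t)-\vd_t-\frac{\Phi(\vy_{t+1})-\Phi(\vy_t)}\eta,
\]
and the last term has norm at most $q\norm{\vd_t}$.
Thus $b_{t+1}\le qb_t$, and $b_N\le q^NK\sqrt k\le\epsilon/(4D)$.
We conclude that $\mnorm{\vr(\vy_N)}\le2N\tau+b_N\le\epsilon/(2D)$, so Fact~\ref{fact:res} gives $\Err(\Pi\vy_N)\le\epsilon/2+\lambda D^2=\epsilon$.
The number of samples is $O(Q^2N^3\log(2kN/\delta))$, which is within the stated bound. \qed

\end{document}
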